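\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PR}{\mathcal{P}_2(\R)}
\newcommand{\dl}{d^{\mathrm{lin}}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

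\title[The cost of nonnegative barycentric weights]{On the cost of nonnegative barycentric weights\\ in one-dimensional Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dusson, Marcati and Penka proved that, in one-dimensional Wasserstein space, the greedy algorithm with signed barycenters inherits the algebraic decay of the $N$-width $d_N$ defined by classical barycenters. Their argument only needs the Kolmogorov width of the quantile functions. We study how much larger $d_N$ can be. If the moments of some order $p>2$ are uniformly bounded and the Kolmogorov width is $O(N^{-\alpha})$ with $\alpha\ge1/2$, we prove that $d_N=O(N^{-2\alpha/(2\alpha+1)})$. This exponent is optimal, even for bounded densities on $[0,1]$. No order above one can be guaranteed for classical barycenters, even on sets that the signed greedy algorithm reproduces exactly in finitely many steps. Without the moment bound, the worst-case decay of $d_N$ lies between $(\log N)^{-2\alpha}$ and $(\log N)^{-\alpha}$. In particular, for general compact sets the greedy convergence theorem has no converse with any positive exponent.
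\end{abstract}

\maketitle

\section{Introduction}

A reduced-order model replaces the compact solution set $\cT$ of a parametrized equation by a family with few degrees of freedom. For linear models the best possible error is the Kolmogorov width, and in Hilbert spaces a greedy choice of snapshots retains its algebraic decay \cite{BCD,DPW}. When the solutions are probability measures transported along the line, it is often better to work in the $2$-Wasserstein space $\PR$. Passing to quantile functions identifies this space isometrically with the cone $\cQ$ of nondecreasing functions in $L^2(0,1)$. We write $\cK\subset\cQ$ for the image of $\cT$.

Ehrlacher, Lombardi, Mula and Vialard \cite{ELMV} proposed two ways to use this geometry. The first approximates the quantile functions linearly, and its benchmark is the Kolmogorov width
\[
 \dl_N:=\inf_{\substack{V\subset L^2(0,1)\\ \dim V\le N}}\ \sup_{q\in\cK}\ \dist(q,V).
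\]
The second uses classical barycenters, that is, barycenters with nonnegative weights. These are convex combinations of quantile functions, so the benchmark is the barycentric width
\[
 d_N:=\inf_{p_0,\dots,p_N\in\cQ}\ \sup_{q\in\cK}\ \dist\bigl(q,\conv\{p_0,\dots,p_N\}\bigr).
\]
The generators $p_i$ need not belong to $\cK$. Clearly $\dl_{N+1}\le d_N$.

Dusson, Marcati and Penka \cite{DMP} showed that a greedy algorithm with classical barycenters may lose any algebraic rate of $d_N$. They also showed that signed weights repair this: the error $\ts_N$ of the signed greedy algorithm satisfies
\begin{equation}\label{eq:DMP}
 \sup_{N\in\N}N^\alpha d_N<\infty\implies\sup_{N\in\N}N^\alpha\ts_N<\infty .
\end{equation}
Their proof remains valid with $\dl_N$ in place of $d_N$ (Lemma~\ref{lem:greedy}). This leaves open whether that replacement is a real improvement, and whether \eqref{eq:DMP} can be made an equivalence. If it could, negative weights would only compensate for the use of snapshots, and well-chosen generators would achieve the same rates without them.

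\subsection{A motivating example}
Consider the measures
\[
 \tfrac15\,(\delta_0+\delta_u+\delta_1+\delta_{1+v}+\delta_2),\qquad (u,v)\in[0,1]^2 .
\]
Their quantile functions fill a square in an affine plane, so signed barycenters of three corners reproduce them all. The plane meets $\cQ$ in this square only. A triangle with vertices in $\cQ$ that contained the square would therefore be equal to it. Hence no three measures reproduce the family by classical barycenters. This is the standard example of a matrix of rank three and nonnegative rank four \cite{CoR}. Here positivity costs one generator. The question is how large the cost can become as $N\to\infty$.

\subsection{Main contributions}
We ask for which exponents the implications
\begin{align}
 \sup_{N\in\N}N^\alpha\dl_N<\infty&\implies\sup_{N\in\N}N^\beta d_N<\infty,\label{eq:lin}\\
 \sup_{N\in\N}N^\alpha\ts_N<\infty&\implies\sup_{N\in\N}N^\beta d_N<\infty\label{eq:converse}
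\end{align}
hold. We prove the following.
\begin{enumerate}[(i)]
\item Let $\alpha\ge1/2$. If the moments of some order $p>2$ are bounded on $\cT$, then \eqref{eq:lin} holds with
\[
 \beta=\frac{2\alpha}{2\alpha+1}
\]
(Theorem~\ref{thm:upper}). This follows from the inequality $d_N\le\dl_r+C\sqrt r/N$, valid for all $N$ and $r$.
\item For $\alpha\ge1/2$ and every larger $\beta$, both \eqref{eq:lin} and \eqref{eq:converse} fail, even for measures on $[0,1]$ with densities at most $2$. For every $\beta>1$ there is such a set on which the signed greedy algorithm terminates while $d_N\gtrsim N^{-\beta}$ (Theorem~\ref{thm:sharp}).
\item For general compact subsets of $\PR$, both implications fail for all $\alpha,\beta>0$. The hypothesis of \eqref{eq:lin} gives $d_N\lesssim(\log(N+1))^{-\alpha}$, and it is compatible with $d_N\gtrsim(\log(N+1))^{-2\alpha}$ (Theorem~\ref{thm:log}).
\end{enumerate}

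Widths under convex constraints are studied systematically by DeVore, Petrova, Siegel and Wojtaszczyk \cite{DPSW}. Their approximants range over the whole intersection of a subspace with the constraint set. With $\cQ$ as constraint set, such widths eventually vanish on finite-dimensional sets, so they do not detect the obstruction in (ii).

That obstruction belongs to the theory of nonnegative rank \cite{Yan}. The closest result is due to Kwan, Sauermann and Zhao \cite[Section~3]{KSZ}, who constructed $M\times M$ matrices of rank $M^{o(1)}$ and nonnegative rank $M^{1-o(1)}$. Their bound concerns exact factorizations. To reach the exponent in (i), we need a bound that tolerates Euclidean errors and adds up over many blocks (Proposition~\ref{prop:blocks}). We obtain it from the kernel $(x\cdot y)^2$, which also underlies Fawzi's lower bounds for polyhedral approximation of large semidefinite cones \cite{Faw}; see also \cite{BFPS}. The logarithmic lower bound in (iii) adapts an argument of Chakrabarti and Regev \cite{CR}.

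\subsection{Structure of the paper and notation}
Section~\ref{sec:greedy} recalls the greedy scheme. Section~\ref{sec:cones} relates $d_N$ to finitely generated cones and states two lower bounds for them, which are proved in Appendix~\ref{app}. Section~\ref{sec:rates} contains the main results and their proofs.

We write $\|\cdot\|$ for the norm of $L^2(0,1)$, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell^1$ and Euclidean norms of a vector or array. We set $\N=\{1,2,\dots\}$ and $\R_+=[0,\infty)$. Estimates with $\lesssim$ or $\gtrsim$ hold for all $N\in\N$, with positive constants independent of $N$.

\section{Signed barycenters and the greedy scheme}\label{sec:greedy}

Let $P_\cQ$ be the metric projection onto $\cQ$. The signed barycenters of $q_0,\dots,q_N\in\cQ$, whose weights are arbitrary real numbers with sum one, form the set $P_\cQ(\aff\{q_0,\dots,q_N\})$ \cite[Corollary~2.4]{DMP}.

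\begin{definition}[Signed greedy sequence]
Fix $\gamma\in(0,1]$. For a sequence $q_0,q_1,\dots$ in $\cK$, put
\[
 E_N(q):=\dist\bigl(q,P_\cQ(\aff\{q_0,\dots,q_N\})\bigr),\qquad \ts_N:=\max_{q\in\cK}E_N(q).
\]
The sequence is weak greedy if $E_N(q_{N+1})\ge\gamma\ts_N$ for all $N\ge0$.
\end{definition}

All our statements about $\ts_N$ hold for every weak greedy sequence, with constants that may depend on $\gamma$. The next lemma is contained in the proof of \cite[Theorem~4.1]{DMP}. We include the argument because it is not stated there in this form.

\begin{lemma}\label{lem:greedy}
If $\dl_N\lesssim N^{-\alpha}$ with $\alpha>0$, then $\ts_N\lesssim N^{-\alpha}$. If $\dl_r=0$, then $\ts_r=0$.
\end{lemma}

\begin{proof}
Let $n=N+1$, and let $s_1\ge\dots\ge s_n$ be the singular values of the operator with columns $q_j-q_0$, $1\le j\le n$. Since $P_\cQ$ is nonexpansive and fixes $q_j$, each column has distance at least $\gamma\ts_N$ from the span of the preceding ones. Thus $(\gamma\ts_N)^n\le s_1\cdots s_n$. Projecting the columns onto nearly optimal $k$-dimensional spaces gives $\sum_{i>k}s_i^2\le4n(\dl_k)^2$. The choice $k=N=r$ proves the second claim. The choice $k=\lfloor j/2\rfloor$ gives $s_j\le(8n/j)^{1/2}\dl_{\lfloor j/2\rfloor}\lesssim n^{1/2}j^{-\alpha-1/2}$, and the first claim follows from $n!\ge(n/e)^n$.
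\end{proof}

\section{Barycentric widths and finitely generated cones}\label{sec:cones}

\begin{definition}[Conic width]
For a bounded set $X\subset\R^L$, let
\[
 d_N^+(X):=\inf_{b^1,\dots,b^N\in\R_+^L}\ \sup_{v\in X}\ \dist\bigl(v,\cone\{b^1,\dots,b^N\}\bigr),
\]
where the distance is Euclidean and $\cone$ denotes the set of nonnegative linear combinations.
\end{definition}

We pass from $\cQ$ to an orthant by taking increments. For an interval $C\subset(0,1)$ of length $|C|$, let $\Delta_Cf$ be the mean of $f$ over the right half of $C$ minus its mean over the left half.

\begin{lemma}\label{lem:transfer}
The functionals $\Delta_C$ are nonnegative on $\cQ$, and disjoint intervals $C_i$ satisfy
\begin{equation}\label{eq:bessel}
 \sum_i|C_i|\,(\Delta_{C_i}f)^2\le4\|f\|^2 .
\end{equation}
Moreover, if $\Delta:L^2(0,1)\to\R^L$ is a bounded linear map with $\Delta\cQ\subset\R_+^L$, then
\begin{equation}\label{eq:transfer}
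 d^+_{N+1}(\Delta\cK)\le\|\Delta\|\,d_N .
\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity is clear, and \eqref{eq:bessel} is the Cauchy--Schwarz inequality on each $C_i$. For \eqref{eq:transfer}, note that $\Delta$ maps $\conv\{p_0,\dots,p_N\}$ into $\cone\{\Delta p_0,\dots,\Delta p_N\}$.
\end{proof}

Every subset of $\R_+^L$ is contained in a cone with $L$ generators. The first lower bound gives sets of small linear dimension for which almost that many are needed. For $v\in\R^M$, we denote by $v\otimes e_s\in\R^{M\times n}$ the array whose $s$th column is $v$ and whose other columns vanish.

\begin{proposition}\label{prop:blocks}
For every $\eps\in(0,1)$ there are integers $D\ge2$ and $L_0$ with the following property. For all $M,n\in\N$ with $L:=Mn\ge L_0$, there is a map $S:[-1,1]^D\to[0,1]^M$, whose components are quadratic forms, such that
\[
 d_N^+\bigl(\{S(x)\otimes e_s:\ x\in[-1,1]^D,\ 1\le s\le n\}\bigr)\ge L^{-\eps}\sqrt M\qquad\text{for }N\le L^{1-\eps}.
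\]
\end{proposition}

In the second bound the ambient dimension is unrestricted, and the error is a fixed constant.

\begin{proposition}\label{prop:gauss}
There are constants $c>0$ and $k_0$ with the following property. For every even $k\ge k_0$ there are $M\in\N$ and a map $S:\R^k\to\R_+^M$, whose components are quadratic forms, such that $|S(x)|_2\le2$ for $|x|_2=1$ and
\[
 d_N^+\bigl(\{S(x):|x|_2=1\}\bigr)\ge c\qquad\text{for }N\le e^{ck}.
\]
\end{proposition}

\section{Comparison of rates of convergence}\label{sec:rates}

\subsection{Comparison of \texorpdfstring{$\dl_N$ and $d_N$}{the widths} under a moment bound}

We begin with the positive result.

\begin{theorem}[Barycentric rate]\label{thm:upper}
Let $p>2$ and $R>0$. Let $\cT\subset\PR$ be compact, with $\int|x|^p\,d\mu\le R^p$ for all $\mu\in\cT$. Then
\begin{equation}\label{eq:main}
 d_N\le\dl_r+C_pR\,\frac{\sqrt r}{N}\qquad\text{for all }N,r\in\N,
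\end{equation}
where $C_p$ depends only on $p$. In particular, $\dl_N\lesssim N^{-\alpha}$ with $\alpha\ge1/2$ implies $d_N\lesssim N^{-2\alpha/(2\alpha+1)}$, and $\dl_r=0$ for some $r$ implies $d_N\lesssim N^{-1}$.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
We approximate all of $\cK$ by step functions on one partition. Given a partition of $(0,1)$ into intervals, let $\Pi$ be the orthogonal projection onto its step functions. Fix $a=\frac12(\frac1p+\frac12)$, so that $1/p<a<1/2$, and define
\[
 \rho(t):=\min(t,1-t),\qquad \nu(dt):=\rho(t)^{-2a}\,dt,\qquad m_q(dt):=\rho(t)^a\,dq(t).
\]
The total mass $\bar\nu$ of $\nu$ is finite. The first lemma is a local estimate that uses monotonicity.

\begin{lemma}\label{lem:local}
For $q\in\cK$, the mass of $m_q$ is at most $A:=2aR/(a-1/p)$. On each open interval $I$ of a partition,
\[
 \|q-\Pi q\|_{L^2(I)}\le\nu(I)^{1/2}\,m_q(I).
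\]
\end{lemma}

\begin{proof}
Monotonicity and $\|q\|_{L^p}\le R$ give $|q|\le R\rho^{-1/p}$. Since $\rho(s)^a=\int_0^{1/2}au^{a-1}\one_{\{u<s<1-u\}}\,du$, the mass of $m_q$ is at most $\int_0^{1/2}au^{a-1}\,2Ru^{-1/p}\,du\le A$.

On $I=(u,v)$ we have $q-\Pi q=\int_I\psi_s\,dq(s)$ with $\psi_s=\one_{[s,v)}-\frac{v-s}{v-u}$. Furthermore,
\[
 \|\psi_s\|_{L^2(I)}^2=\frac{(s-u)(v-s)}{v-u}\le\min(s-u,v-s)\le\rho(s)^{2a}\nu(I).
\]
The last inequality holds because $\rho\le\rho(s)$ on $(u,s)$ if $s\le1/2$, and on $(s,v)$ otherwise. Minkowski's inequality concludes the proof.
\end{proof}

The second lemma finds a partition on which the error of a given subspace cannot concentrate. We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}: closed subsets $X_1,\dots,X_N$ of the simplex $\conv\{e_1,\dots,e_N\}$ have a common point if each face $\conv\{e_j:j\in J\}$ is covered by the sets $X_j$, $j\in J$.

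\begin{lemma}\label{lem:balanced}
Let $V\subset L^2(0,1)$ have dimension at most $r$, and let $\tau>0$. There is a partition into $N$ possibly empty intervals $I_j$ such that, for all $j$ and all $v\in V$,
\[
 \nu(I_j)\,\|v-\Pi v\|_{L^2(I_j)}^2\le\frac{r\bar\nu}{N^2}\bigl(\|v-\Pi v\|^2+\tau\|v\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Parametrize the partitions by the simplex of lengths $(h_1,\dots,h_N)$ of their consecutive intervals. Define positive semidefinite operators $G_j$ on $V$ by
\[
 \langle G_jv,v\rangle=\|v-\Pi v\|^2_{L^2(I_j)}=\int_{I_j}v^2-\frac1{h_j}\Bigl(\int_{I_j}v\Bigr)^2,
\]
with $G_j=0$ if $h_j=0$. They are continuous on the closed simplex, since $0\le\langle G_jv,v\rangle\le\int_{I_j}v^2$. Put $G=\tau\,\mathrm{Id}+\sum_jG_j$ and consider the leverage scores $\xi_j=\tr(G^{-1}G_j)$. Then $\sum_j\xi_j\le r$. Also $G_j\le\xi_jG$, because $G^{-1/2}G_jG^{-1/2}$ is positive semidefinite with trace $\xi_j$.

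The functions $F_j=\nu(I_j)\xi_j$ are continuous and nonnegative, and $F_j=0$ when $h_j=0$. The sets $X_j=\{F_j=\max_iF_i\}$ therefore satisfy the covering condition. Hence there is a partition at which all $F_j$ have the same value $F$. By Cauchy--Schwarz,
\[
 N\sqrt F=\sum_j\sqrt{\nu(I_j)\xi_j}\le\sqrt{r\bar\nu}.
\]
Thus $\nu(I_j)G_j\le FG\le r\bar\nu N^{-2}G$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta>\dl_r$, and choose a space $V$ of dimension at most $r$ that approximates $\cK$ within $\eta$. Set $\kappa=A\sqrt{r\bar\nu}/N$, and take the partition of Lemma~\ref{lem:balanced} with $\tau=(\kappa/R)^2$.

For $q\in\cK$, let $f=q-\Pi q$ and let $v$ be the orthogonal projection of $q$ onto $V$. Then $\|v\|\le R$ and $\|v-\Pi v\|\le\|f\|+\eta$. As $f$ is orthogonal to the step functions, the two lemmas give
\begin{align*}
 \|f\|^2&=\langle f,q-v\rangle+\langle f,v-\Pi v\rangle
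 \le\eta\|f\|+\sum_jm_q(I_j)\,\nu(I_j)^{1/2}\|v-\Pi v\|_{L^2(I_j)}\\
 &\le\eta\|f\|+\kappa(\|f\|+\eta+\kappa)=(\eta+\kappa)(\|f\|+\kappa).
\end{align*}
It follows that $\|f\|\le\eta+2\kappa$.

The functions in $\Pi\cK$ are nondecreasing. They form a bounded set of step functions on a fixed partition, so their values lie in some interval $[-B,B]$. If $0=t_0\le\dots\le t_N=1$ are the breakpoints, then $\Pi\cK$ lies in the convex hull of the $N+1$ functions $B(2\cdot\one_{[t_j,1)}-1)\in\cQ$. Hence $d_N\le\eta+2\kappa$, and \eqref{eq:main} follows. For the algebraic rate, take $r=\lceil N^{2/(2\alpha+1)}\rceil$.
\end{proof}

\begin{remark}
Applying Lemma~\ref{lem:local} to a partition with $\nu(I_j)=\bar\nu/N$ gives $d_N\le A(\bar\nu/N)^{1/2}$. Under the moment bound, both widths are therefore always $O(N^{-1/2})$, and nothing is lost by assuming $\alpha\ge1/2$.
\end{remark}

\subsubsection{Sharpness of the convergence rates}
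The generators in the preceding proof are measures with at most two atoms. In the worst case, no other choice improves the exponents.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following cases there is a compact set $\cT$ of probability measures on $[0,1]$, all with density at most $2$, that has the stated properties.
\begin{enumerate}[(a)]
\item Given $\alpha\ge1/2$ and $\beta>2\alpha/(2\alpha+1)$,
\[
 \dl_N\lesssim N^{-\alpha},\qquad\ts_N\lesssim N^{-\alpha},\qquad d_N\gtrsim N^{-\beta}.
\]
\item Given $\beta>1$, one has $\dl_r=\ts_r=0$ for some $r=r(\beta)$, and $d_N\gtrsim N^{-\beta}$.
\end{enumerate}
\end{theorem}

At each scale, the quantile functions in the example have $M$ small jumps. The heights of the jumps come from Proposition~\ref{prop:blocks}, and the jumps are shifted together through $n$ positions. A linear space needs $O(n)$ dimensions to represent such a scale. Classical barycenters need almost $Mn$ generators.

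\begin{proof}
For $\ell\in\N$ set
\[
 \text{(a)}\quad n_\ell=2^\ell,\quad M_\ell=\lceil2^{(\alpha-1/2)\ell}\rceil,\quad\beta_0=\frac{2\alpha}{2\alpha+1};
 \qquad\quad\text{(b)}\quad n_\ell=1,\quad M_\ell=2^\ell,\quad\beta_0=1.
\]
Let $L_\ell=M_\ell n_\ell$. In both cases the ratios $L_{\ell+1}/L_\ell$ are bounded, and
\begin{equation}\label{eq:LM}
 (L_\ell M_\ell)^{1/2}\le2L_\ell^{\beta_0}.
\end{equation}
Choose $\eps\in(0,1)$ with $(\beta_0+2\eps)/(1-\eps)\le\beta$. Let $D$ and $L_0$ be given by Proposition~\ref{prop:blocks}, and fix $\ell_0\ge2$ with $2^{\ell_0}\ge L_0$. For $\ell\ge\ell_0$, let $S^\ell$ be the map that the proposition provides for $(M_\ell,n_\ell)$.

\emph{Construction.} Since $\sum_{\ell\ge2}\ell^{-2}<1$, there are disjoint intervals $J_\ell\subset(0,1)$ of length $\ell^{-2}L_\ell^{-\eps}$. Divide $J_\ell$ into $M_\ell$ consecutive groups, each made of $n_\ell$ cells of length $h_\ell=\ell^{-2}L_\ell^{-1-\eps}$. Let $t_{\ell,j,s}$ be the midpoint of the $s$th cell of the $j$th group. For $x\in[-1,1]^D$ and $u\in[0,1)$, put $s_\ell(u)=\lfloor n_\ell u\rfloor+1$ and
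\begin{equation}\label{eq:family}
 q_{x,u}(t):=\frac t2+\frac12\sum_{\ell\ge\ell_0}\frac1{\ell^2M_\ell}\sum_{j=1}^{M_\ell}S^\ell_j(x)\,\one_{[t_{\ell,j,s_\ell(u)},1)}(t).
\end{equation}
Let $\cK$ be the closure of this family in $L^2(0,1)$. Its elements are nondecreasing with values in $[0,1]$, so $\cK$ is compact by Helly's selection theorem. For $q\in\cK$ the function $q(t)-t/2$ is nondecreasing, so the corresponding measure has density at most $2$.

\emph{The Kolmogorov width.} For fixed $u$, the map $x\mapsto q_{x,u}$ is a constant plus a vector-valued quadratic form. Its range thus spans a space $V_u$ of dimension at most $1+D(D+1)/2\le D^2$. In case (b) nothing depends on $u$, and $\dl_r=0$ for $r=D^2$.

In case (a), fix $i\in\N$ and let $u'=2^{-i}\lfloor2^iu\rfloor$. Then $s_\ell(u)=s_\ell(u')$ for $\ell\le i$, and $0\le s_\ell(u)-s_\ell(u')<2^{\ell-i}$ for $\ell>i$. The difference $q_{x,u}-q_{x,u'}$ is supported between the two positions of each shifted jump. These intervals are disjoint and occupy a fraction at most $2^{-i}$ of each $J_\ell$, $\ell>i$. On them the difference is at most $M_\ell^{-1}\le2^{-(\alpha-1/2)i}$ in absolute value. Therefore
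\[
 \|q_{x,u}-q_{x,u'}\|\le2^{-i/2}\,2^{-(\alpha-1/2)i}=2^{-\alpha i}.
\]
The sum of the spaces $V_{u'}$ has dimension at most $D^22^i$, so $\dl_N\lesssim N^{-\alpha}$. In both cases the claim about $\ts_N$ follows from Lemma~\ref{lem:greedy}.

\emph{The barycentric width.} Given $N$, take the smallest $\ell\ge\ell_0$ with $N+1\le L_\ell^{1-\eps}$, and omit the index $\ell$ from $L,M,n,h$. Then $L\lesssim N^{1/(1-\eps)}$. Let $\Delta:L^2(0,1)\to\R^{M\times n}$ collect the functionals $\Delta_C$ of the cells of $J_\ell$. By \eqref{eq:bessel} we have $\|\Delta\|\le2h^{-1/2}$. By \eqref{eq:family},
\[
 \Delta q_{x,u}=\frac h4\,\one+\frac1{2\ell^2M}\,S^\ell(x)\otimes e_{s_\ell(u)},
\]
where $\one$ is the array of ones. The first term has norm $h\sqrt L/4\le\frac14\ell^{-2}M^{-1/2}L^{-\eps}$. Since $s_\ell(u)$ takes every value in $\{1,\dots,n\}$, Proposition~\ref{prop:blocks} yields
\[
 d^+_{N+1}(\Delta\cK)\ge\bigl(\tfrac12-\tfrac14\bigr)\ell^{-2}M^{-1/2}L^{-\eps}.
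\]
Now \eqref{eq:transfer} and \eqref{eq:LM} give
\[
 d_N\ge\frac{L^{-3\eps/2}}{8\ell^3(LM)^{1/2}}\ge\frac{L^{-\beta_0-3\eps/2}}{16\ell^3}\gtrsim L^{-\beta_0-2\eps}\gtrsim N^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Comparison of \texorpdfstring{$\dl_N$ and $d_N$}{the widths} for general compact sets}

The exponent in Theorem~\ref{thm:upper} is the same for all $p>2$. At $p=2$, which is the setting of \cite{DMP}, no algebraic rate can be guaranteed.

\begin{theorem}[Logarithmic rate]\label{thm:log}
Let $\alpha,\beta>0$.
\begin{enumerate}[(a)]
\item Every compact set $\cT\subset\PR$ with $\dl_N\lesssim N^{-\alpha}$ satisfies $d_N\lesssim(\log(N+1))^{-\alpha}$.
\item There is a compact set $\cT\subset\PR$ with $\dl_N\lesssim N^{-\alpha}$, $\ts_N\lesssim N^{-\alpha}$ and $d_N\gtrsim(\log(N+1))^{-2\alpha}$.
\item There is a compact set $\cT\subset\PR$ with $\dl_r=\ts_r=0$ for some $r=r(\beta)$, and $d_N\gtrsim N^{-\beta}$.
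\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is a direct consequence of Carl's inequality \cite{Carl}: a compact set with Kolmogorov widths $O(n^{-\alpha})$ is covered by $2^n$ balls of radius $O(n^{-\alpha})$. After doubling the radius, we may take the centers in $\cK$ and use them as generators.

For the examples we use the step functions of \cite[Section~4.1.2]{DMP}. Let $t_i=1-2^{-i}$ and $\chi_i=2^{i/2}\one_{[t_i,1)}$ for $i\in\N$. Since $\langle\chi_i,\chi_j\rangle=2^{-|i-j|/2}$, the operator $Uv=\sum_iv_i\chi_i$ is bounded from $\ell^2$ to $L^2(0,1)$. It maps nonnegative sequences into $\cQ$. The intervals $C_i$ with midpoint $t_i$ and length $2^{-i-1}$ are disjoint. By Lemma~\ref{lem:transfer}, the map $f\mapsto(2^{-i/2}\Delta_{C_i}f)_i$ has norm at most $\sqrt8$ and is nonnegative on $\cQ$. It is also a left inverse of $U$. Consequently, if $X\subset\ell^2$ is a compact set of nonnegative sequences and $\cK=UX$, then
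\begin{equation}\label{eq:spikes}
 d_N\ge8^{-1/2}\,d^+_{N+1}(X')
\end{equation}
for every projection $X'$ of $X$ onto finitely many coordinates.

For (b), let $k\ge\max(2,k_0)$ range over the powers of two. Let $S^k$ be the map of Proposition~\ref{prop:gauss}, with values padded by zeros, and set
\[
 X=\{0\}\cup\bigcup_k\{k^{-2\alpha}S^k(x):|x|_2=1\}.
\]
This set is compact. The parts with index at most $k$ span at most $2k^2$ dimensions, and the remaining elements have norm at most $2k^{-2\alpha}$. Hence $\dl_N\lesssim N^{-\alpha}$. Taking the smallest admissible $k$ with $N+1\le e^{ck}$, we obtain from \eqref{eq:spikes} that $d_N\gtrsim k^{-2\alpha}\gtrsim(\log(N+1))^{-2\alpha}$.

For (c), choose $\eps\in(0,1)$ with $2\eps/(1-\eps)\le\beta$. For $\ell\in\N$ with $2^\ell\ge L_0$, let $S^\ell$ be the map of Proposition~\ref{prop:blocks} for $M=2^\ell$ and $n=1$. For $x\in[-1,1]^D$, concatenate the vectors $\ell^{-1}2^{-\ell/2}S^\ell(x)$ into one square-summable sequence, and let $X$ be the set of these sequences. It is the image of the cube under a quadratic map, so it is compact and spans at most $D^2$ dimensions. With the smallest admissible $\ell$ such that $N+1\le2^{(1-\eps)\ell}$, \eqref{eq:spikes} gives $d_N\gtrsim\ell^{-1}2^{-\eps\ell}\gtrsim N^{-\beta}$.

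In both examples the claim about $\ts_N$ follows from Lemma~\ref{lem:greedy}.
\end{proof}

\section{Conclusion}

Replacing $d_N$ by $\dl_N$ in the greedy theorem of \cite{DMP} is a strict improvement, and under a moment bound of order $p>2$ we have determined its size on the algebraic scale. A linear rate $N^{-\alpha}$ with $\alpha\ge1/2$ guarantees the barycentric exponent $2\alpha/(2\alpha+1)$ and no larger one. For general compact sets, the accuracy $O(n^{-\alpha})$ reached with $n$ signed snapshots can require $\exp(c\sqrt n)$ optimally chosen classical generators.

We have not determined the subpolynomial factor between Theorems~\ref{thm:upper} and~\ref{thm:sharp}, nor the exact power of the logarithm in Theorem~\ref{thm:log}. Our upper bounds assume decay of $\dl_N$. We do not claim them under the weaker assumption that only $\ts_N$ decays.

\appendix

\section{Lower bounds on conic widths}\label{app}

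\subsection{Proof of Proposition~\ref{prop:blocks}}
We follow the rectangle method of \cite{Raz,BFPS}. We construct a kernel that correlates with $(x\cdot y)^2$ although its integral over any product set is at most a very small number. The kernel comes from a Harnack-type inequality for inner products. Its proof uses the smoothness of typical projections, obtained by the classical Fourier averaging argument (see \cite{PS}).

Fix $m\in\N$. Let $k=2m+2$, $D=2k$ and $\Omega=[-1,1]^D$, and let $\lambda$ be the uniform probability measure on $\Omega$. The constants in the next three lemmas depend only on $m$.

\begin{lemma}\label{lem:product}
For nonnegative $f,g\in H^m(\R)$ and $|h|\le1$,
\[
 \int f(s)g(s+h)\,ds\le C\int fg+C|h|^m\|f\|_{H^m}\|g\|_{H^m}.
\]
\end{lemma}

\begin{proof}
Let $I$ be an interval of length $w$ and $J$ the concentric interval of length $3w$. Write $\|\cdot\|_J$ for the norm of $L^2(J)$. We claim that all $f,g\in H^m(J)$ satisfy
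\begin{equation}\label{eq:cell}
 \|f\|_J\|g\|_J\le C\int_I|fg|+Cw^m\bigl(\|f^{(m)}\|_J\|g\|_J+\|f\|_J\|g^{(m)}\|_J\bigr).
\end{equation}
By scaling we may assume $I=(0,1)$. If the claim fails, there are $f_i,g_i$ of norm one in $L^2(J)$ for which $\int_I|f_ig_i|$, $\|f_i^{(m)}\|_J$ and $\|g_i^{(m)}\|_J$ all tend to zero. These sequences are bounded in $H^m(J)$. By Rellich's theorem, subsequences converge in $L^2(J)$ to two nonzero polynomials whose product vanishes on $I$. This is impossible.

Now assume $h\ne0$ and tile $\R$ by intervals $I$ of length $w=|h|$. On each of them, $\int_If(s)g(s+h)\,ds\le\|f\|_J\|g\|_J$. Summing \eqref{eq:cell} and applying Cauchy--Schwarz proves the lemma, since almost every point lies in three of the intervals $J$.
\end{proof}

\begin{lemma}\label{lem:harnack}
For Borel sets $A,B\subset\Omega$, the image of $\lambda|_A\otimes\lambda|_B$ under $(x,y)\mapsto x\cdot y$ has a continuous density $G_{A,B}$. There is $C_0\ge1$ such that
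\[
 G_{A,B}(z')\le C_0\bigl(G_{A,B}(z)+|z-z'|^m\bigr)\qquad\text{for }|z-z'|\le1.
\]
\end{lemma}

\begin{proof}
Split $x=(x',x'')$ and $y=(y',y'')$ into halves in $[-1,1]^k$, and fix $\omega=(x'',y')$. Let $f_\omega$ be the image of $\one_A(x',x'')\,dx'$ under $x'\mapsto x'\cdot y'$. Let $g_\omega$ be the image of $\one_B(y',y'')\,dy''$ under $y''\mapsto x''\cdot y''$. By Fubini's theorem, the measure in the statement is
\begin{equation}\label{eq:conv}
 4^{-D}\int f_\omega*g_\omega\,d\omega .
\end{equation}
With $\varphi=\one_A(\cdot,x'')$ we have $\widehat{f_\omega}(\xi)=\widehat\varphi(\xi y')$. A change of variables and Plancherel's theorem give
\[
 \int_{[-1,1]^k}|\widehat\varphi(\xi y')|^2\,dy'\le C\min(1,|\xi|^{-k}).
\]
Multiply by $(1+\xi^2)^m$ and integrate in $\xi$ and $x''$. Since $k=2m+2$, we obtain $\int\|f_\omega\|_{H^m}^2\,d\omega\le C$, and likewise for $g_\omega$.

For almost every $\omega$, the function $f_\omega*g_\omega$ is thus continuous and bounded by $\|f_\omega\|_{L^2}\|g_\omega\|_{L^2}$, which is integrable in $\omega$. Hence \eqref{eq:conv} is a continuous function. Finally, apply Lemma~\ref{lem:product} to $f_\omega$ and $g_\omega(z-\cdot)$ with $h=z-z'$, and integrate in $\omega$.
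\end{proof}

Set $K(x,y):=D^{-2}(x\cdot y)^2$, so that $0\le K\le1$ on $\Omega^2$.

\begin{lemma}\label{lem:kernel}
For all sufficiently small $w>0$ there is a Borel function $W:\Omega^2\to[-1,1]$ such that
\[
 \iint WK\,d\lambda\,d\lambda\ge20w^4,\qquad\iint_{A\times B}W\,d\lambda\,d\lambda\le w^m\quad\text{for all Borel sets }A,B\subset\Omega .
\]
\end{lemma}

\begin{proof}
Let $\theta=(8C_0)^{-1/2}$ and
\[
 W(x,y)=\frac{\theta}{C_0}\one_{[w,2w]}(x\cdot y)-\one_{[0,\theta w]}(x\cdot y).
\]
Average the inequality of Lemma~\ref{lem:harnack} over $z'\in[w,2w]$ and $z\in[0,\theta w]$. This bounds the integral of $W$ over $A\times B$ by $\theta w(2w)^m$, which is at most $w^m$ for small $w$.

Under $\lambda\otimes\lambda$, the variable $x\cdot y$ is a sum of two independent copies of a symmetric variable. Its density $G_{\Omega,\Omega}$ is therefore positive definite, so it attains its maximum $g_0>0$ at the origin. For small $w$ it is at least $g_0/2$ on $[0,2w]$. Hence
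\[
 D^2\iint WK\,d\lambda\,d\lambda\ge g_0\theta w^3\Bigl(\frac1{2C_0}-\theta^2\Bigr)=\frac{3g_0\theta}{8C_0}\,w^3,
\]
which exceeds $20D^2w^4$ for small $w$.
\end{proof}

It remains to replace the variable $y$ by $M$ points. We describe the relevant sets by short samples, a device familiar from graph property testing \cite{GGR}.

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Set
\[
 m=\lceil150/\eps\rceil,\qquad w=L^{-\eps/30},\qquad\eta=w^4,\qquad T=\lceil w^{-9}\rceil .
\]
Then $w^m\le L^{-5}$. Choose $L_0\ge2$ so large that, for $L\ge L_0$, Lemma~\ref{lem:kernel} provides a kernel $W$ and
\begin{equation}\label{eq:small}
 \eta\ge16/L,\qquad2e^{-T\eta^2/32}\le L^{-4},\qquad\sqrt{3T}\,w^9\le\eta/8 .
\end{equation}

\emph{Step 1: choice of the points.} Draw $y_1,\dots,y_M$ independently from $\lambda$. For $\tau=(j_1,\dots,j_T)\in\{1,\dots,M\}^T$, define
\[
 F_\tau(x)=\frac1T\sum_{i=1}^TW(x,y_{j_i}),\qquad A_\tau=\{F_\tau>3\eta/4\},\qquad
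 B_\tau=\Bigl\{y:\int_{A_\tau}W(\cdot,y)\,d\lambda>\frac\eta8\lambda(A_\tau)\Bigr\},
\]
except that we put $B_\tau=\emptyset$ if $\lambda(A_\tau)<L^{-2}$. Lemma~\ref{lem:kernel} gives $\frac\eta8\lambda(A_\tau)\lambda(B_\tau)\le L^{-5}$, so $\lambda(B_\tau)\le L^{-2}$ in all cases.

The set $B_\tau$ depends only on the points indexed by $\tau$. The probability that it contains at least $2T$ of the other points is thus at most $M^{2T}L^{-4T}\le L^{-2T}$. By a union bound, with probability at least $1-L^{-T}$,
\begin{equation}\label{eq:few}
 \#\{j:y_j\in B_\tau\}\le3T\qquad\text{for all }\tau .
\end{equation}
Next, let $\Phi(x)=M^{-1}\sum_jW(x,y_j)K(x,y_j)$. The random variable $\int\Phi\,d\lambda$ is at most $1$ and has mean at least $20\eta$. Therefore
\begin{equation}\label{eq:corr}
 \int\Phi\,d\lambda\ge10\eta
\end{equation}
with probability at least $10\eta>L^{-T}$. Fix points that satisfy both \eqref{eq:few} and \eqref{eq:corr}, and define $S_j(x):=K(x,y_j)$.

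\emph{Step 2: flat vectors.} Call $b\in\R_+^M\setminus\{0\}$ flat if $|b|_2\le w^9|b|_1$. Write $F_b(x)=\sum_jb_jW(x,y_j)$ and $E_b=\{F_b>\eta|b|_1\}$. We claim that
\begin{equation}\label{eq:flat}
 \lambda(E_b)\le2L^{-2}\qquad\text{for every flat }b .
\end{equation}
Normalize $|b|_1=1$ and draw the entries of $\tau$ independently with law $b$. For each $x$, Hoeffding's inequality and \eqref{eq:small} show that $|F_\tau(x)-F_b(x)|\ge\eta/4$ has probability at most $L^{-4}$. Hence some $\tau$ satisfies $|F_\tau-F_b|<\eta/4$ outside a set $Z$ with $\lambda(Z)\le L^{-4}$.

Suppose that \eqref{eq:flat} fails. Since $E_b\setminus Z\subset A_\tau$, we have $\lambda(A_\tau)\ge L^{-2}$. On $A_\tau\setminus Z$ we have $F_b>\eta/2$, so
\[
 \int_{A_\tau}F_b\,d\lambda\ge\frac\eta2\lambda(A_\tau)-2L^{-4}\ge\frac{3\eta}8\lambda(A_\tau).
\]
On the other hand, the definition of $B_\tau$, \eqref{eq:few} and \eqref{eq:small} give
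\[
 \int_{A_\tau}F_b\,d\lambda\le\Bigl(\frac\eta8+\sum_{j:\,y_j\in B_\tau}b_j\Bigr)\lambda(A_\tau)\le\Bigl(\frac\eta8+\sqrt{3T}\,|b|_2\Bigr)\lambda(A_\tau)\le\frac\eta4\lambda(A_\tau).
\]
This contradiction proves \eqref{eq:flat}.

\emph{Step 3: choice of the block and the parameter.} Let $b^1,\dots,b^N\in\R_+^{M\times n}$ with $N\le L^{1-\eps}=w^{30}Mn$. We may assume $|b^i|_2=1$. Write $b^i_s$ for the $s$th column of $b^i$, and choose $s$ with
\begin{equation}\label{eq:block}
 \sum_i|b^i_s|_2^2\le N/n\le w^{30}M .
\end{equation}
Let $E$ be the union of the sets $E_b$ over the flat vectors $b$ among $b^1_s,\dots,b^N_s$. By \eqref{eq:flat}, $\lambda(E)\le2/L<\eta$. Since $\Phi\le1$, \eqref{eq:corr} provides a point $x\notin E$ with $\Phi(x)\ge9\eta$. The vector $\zeta=(W(x,y_j))_j\in[-1,1]^M$ then satisfies
\begin{equation}\label{eq:test}
 \zeta\cdot S(x)\ge9\eta M,\qquad\zeta\cdot b^i_s\le\eta|b^i_s|_1+w^{-9}|b^i_s|_2\quad\text{for all }i .
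\end{equation}
In the second inequality, the first term on the right covers the flat vectors and the second covers all others.

Suppose that $v=\sum_ic_ib^i$ with $c_i\ge0$ satisfies $|v-S(x)\otimes e_s|_2\le\eta\sqrt M$. Then $|v|_2\le2\sqrt M$, $|v_s|_1\le2M$ and $\zeta\cdot v_s\ge8\eta M$. The generators have nonnegative inner products with each other, so $\sum_ic_i^2\le|v|_2^2\le4M$. By \eqref{eq:test}, \eqref{eq:block} and Cauchy--Schwarz,
\[
 \zeta\cdot v_s\le\eta|v_s|_1+w^{-9}\sum_ic_i|b^i_s|_2\le2\eta M+2w^6M\le4\eta M,
\]
a contradiction. The distance from $S(x)\otimes e_s$ to the cone is therefore at least $\eta\sqrt M\ge L^{-\eps}\sqrt M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
Step 2 below adapts the argument of \cite{CR}, which combines almost orthogonal directions with the chain rule for relative entropy.

\begin{proof}
Let $\Gamma$ be the standard Gaussian measure on $\R^k$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For a unit vector $x$ and $b\in L^1(\Gamma)$, let $b^x\in L^1(\R)$ be the density of the image of $b\,d\Gamma$ under $y\mapsto x\cdot y$. The map $b\mapsto b^x$ is a linear contraction. It sends $K_x(y):=(x\cdot y)^2$ to $z^2\phi_1(z)$.

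\emph{Step 1: mixtures of Gaussians.} Let $\cG$ be the convex cone of functions $\pi*\phi_{1/2}$, where $\pi$ is a finite nonnegative measure on $\R$. We claim that
\[
 \theta:=\dist_{L^1}(z^2\phi_1,\cG)\in(0,1].
\]
The upper bound holds because $0\in\cG$. Suppose that $\pi_i*\phi_{1/2}\to z^2\phi_1$ in $L^1$. The masses of the $\pi_i$ are then bounded, and a vague limit point $\pi$ satisfies $\pi*\phi_{1/2}=z^2\phi_1$. This is impossible, because the left side is either identically zero or everywhere positive.

By concentration on the sphere, there is an absolute constant $c_1>0$ with the following property. A uniform random unit vector lies within $1/2$ of a given subspace of dimension at most $k/2$ with probability at most $2e^{-c_1k}$. Fix $0<c\le c_1/2$ with $\sqrt{12c}\le\theta/8$, and let $k$ be even and large.

\emph{Step 2: marginals of a bounded density.} Let $0\le b\le e^{3ck}$ with $\int b\,d\Gamma=1$. Call a unit vector $x$ exceptional for $b$ if $\dist_{L^1}(b^x,\cG)>\theta/8$. We claim that all exceptional vectors lie within $1/2$ of one subspace of dimension at most $k/2$.

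Otherwise there are exceptional vectors $x_1,\dots,x_{k/2}$, each at a distance $r_j\ge1/2$ from the span of its predecessors. In the orthonormal coordinates given by the Gram--Schmidt process, $x_j\cdot y$ equals $r_jy_j$ plus a function of $y_1,\dots,y_{j-1}$. Let $P_j$ be the law of $(y_1,\dots,y_j)$ under $b\,d\Gamma$. The chain rule for relative entropy gives
\[
 \sum_{j\le k/2}\mathrm{KL}\bigl(P_j\,\|\,P_{j-1}\otimes\mathcal N(0,1)\bigr)\le\int b\log b\,d\Gamma\le3ck .
\]
Some term is thus at most $6c$. For that $j$, Pinsker's inequality bounds the $L^1$ distance between the two laws by $\sqrt{12c}\le\theta/8$. Under $P_{j-1}\otimes\mathcal N(0,1)$ the density of $x_j\cdot y$ belongs to $\cG$, because $r_j\ge1/2$. Hence $x_j$ is not exceptional, a contradiction.

\emph{Step 3: cones in $L^2(\Gamma)$.} Let $b_1,\dots,b_N\in L^2(\Gamma)$ be nonnegative with integral one, where $N\le e^{ck}$. The set $Z=\bigcup_i\{b_i>e^{2ck}\}$ satisfies $\Gamma(Z)\le e^{-ck}$. Whenever $\int_Zb_i\,d\Gamma\le1/2$, the normalized restriction of $b_i$ to the complement of $Z$ is at most $2e^{2ck}\le e^{3ck}$. Since $2Ne^{-c_1k}<1$, Step 2 provides a unit vector $x$ that is exceptional for none of these restrictions. Then, for every $i$,
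\[
 \dist_{L^1}(b_i^x,\cG)\le\frac\theta8+2\int_Zb_i\,d\Gamma ,
\]
the inequality being trivial when the last integral exceeds $1/2$.

Suppose that $v\in\cone\{b_1,\dots,b_N\}$ lies within $\theta/4$ of $K_x$ in $L^2(\Gamma)$. Since $\|K_x\|_{L^2(\Gamma)}=\sqrt3$, we have $\|v\|_{L^2(\Gamma)}\le2$. The distance to a convex cone is sublinear, so
\[
 \theta\le\frac\theta4+\dist_{L^1}(v^x,\cG)\le\frac\theta4+\frac\theta8\int v\,d\Gamma+2\int_Zv\,d\Gamma\le\frac\theta2+4e^{-ck/2}.
\]
This is false for large $k$. Hence $K_x$ has distance at least $\theta/4$ from the cone.

\emph{Step 4: discretization.} The functions $K_x$, $|x|_2=1$, form a compact subset of $L^2(\Gamma)$. Choose a finite partition $Y_1,\dots,Y_M$ of $\R^k$ into sets of positive measure such that each of these functions is within $\theta/8$ of its conditional expectation. Define
\[
 S_j(x):=\Gamma(Y_j)^{-1/2}\int_{Y_j}(x\cdot y)^2\,d\Gamma(y).
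\]
The isometry $v\mapsto\sum_jv_j\Gamma(Y_j)^{-1/2}\one_{Y_j}$ sends nonnegative vectors to nonnegative functions, and it sends $S(x)$ to the conditional expectation of $K_x$. Hence $|S(x)|_2\le\sqrt3$ on the unit sphere, and Step 3 bounds the conic width from below by $\theta/8\ge c$.
\end{proof}

\end{document}
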